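\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}

\newcommand{\tx}{\mathsf{tx}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tp}{\operatorname{top}}

\title{Overbooked Blocks: The Worst-Case Price of\\ Partial Observability in Transaction Packaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a high-throughput blockchain, a miner fills her block without seeing about $\lambda$ concurrent blocks, and she may see only part of the mempool. We ask how much of the fee value available to an all-knowing coordinator must then be lost. With conventional blocks, the worst-case loss is a factor of $\Theta(\sqrt\lambda)$. We show that this barrier comes from the block format. An \emph{overbooked} block names more transactions than it can hold and carries only Reed--Solomon checksums of their data. The ledger recovers the named transactions that it still lacks, provided that they fit in one block.

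Suppose that fees are exogenous, transactions have equal size, each miner makes one block, and capacity limits transaction data but not the list of names. We prove that every Bayesian Nash equilibrium with overbooked blocks loses a factor of at most $(\frac12+o(1))\ln^2\lambda$, and at most $(1+o(1))\ln\lambda$ when fees are equal. This holds for arbitrarily correlated views, changing mempools and unequal latencies. Both constants are optimal. When transaction data are incompressible, no error-free protocol does better in the worst case, whatever code it uses, even with obedient miners who share randomness. If a block may name only $b$ transactions per slot, the worst-case loss is $\Theta(\ln^2\lambda+\sqrt{\lambda/b})$.
\end{abstract}

\section{Introduction}

This paper aims to determine how well the miners of a high-throughput blockchain can fill their blocks when they see neither each other's blocks nor each other's mempools. We find the best worst-case guarantee to first order, together with a block format under which selfish miners attain it.

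Lu, Qi and Chen~\cite{LQC} model transaction packaging as a game. A $\mathrm{Poisson}(\lambda)$ number of miners simultaneously choose $k$ orders each from a common mempool, and an order chosen twice wastes a slot. They compute a symmetric equilibrium in mixed strategies. They leave open how miners should package when each sees only part of the mempool, and they ask for models with changing mempools and unequal latencies. Three observations show what is at stake in the first question.

\begin{itemize}
\item \textbf{Unobservable blocks} alone cost a constant factor. If every miner samples $k$ of the best $\lambda k$ orders of a common mempool, each of these orders is recorded with probability $1-1/e$.

\item \textbf{Unobservable views} cost much more. Let $k=1$. Suppose that all miners see the same $\sqrt\lambda$ public orders, and that each also sees one private order that she cannot tell from the others. A coordinator records about $\lambda$ orders. The miners on their own record $O(\sqrt\lambda)$, whichever selection rule they follow.

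\item \textbf{Overbooking} gets around this obstacle. Let a miner name every order she sees and publish only the sum of their data. Once the public orders are on the ledger, subtracting them reveals her private order. She never needs to know which one it was.
\end{itemize}

In general, an overbooked block names a set of orders and carries $k$ checksums. If at most $k$ of the named orders are missing from the ledger, all of them are recovered and the miner collects their fees. Otherwise the block is void. A miner must therefore guess how many of her orders are missing, and at what fee level. Each guess costs a logarithmic factor, and we prove that no code avoids either cost.

Table~\ref{tab} summarizes our main theorem. The upper bounds hold in every equilibrium. They also hold for an explicit strategy that needs no prior. They allow arbitrary correlation among views, orders that arrive and expire over time, and latencies that differ across miners. The lower bounds already hold in the two-date setting of~\cite{LQC} with partial views. Since the last two rows agree, selfishness adds nothing to the worst-case loss to first order.

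\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & equal fees & arbitrary fees\\
\midrule
conventional blocks & $\Theta(\sqrt\lambda)$ & $\Theta(\sqrt\lambda)$\\
overbooking, at most $bk$ names & $\Theta(\ln\lambda+\sqrt{\lambda/b})$ & $\Theta(\ln^2\lambda+\sqrt{\lambda/b})$\\
overbooking, no cap, worst equilibrium & $(1+o(1))\ln\lambda$ & $(\frac12+o(1))\ln^2\lambda$\\
best error-free protocol & $(1+o(1))\ln\lambda$ & $(\frac12+o(1))\ln^2\lambda$\\
\bottomrule
\end{tabular}
\caption{Worst-case loss against an all-knowing coordinator as $\lambda\to\infty$, for equal-size orders with incompressible data, uniformly in the block capacity $k$.}
\label{tab}
\end{table}

As in~\cite{LQC}, fees are exogenous and no miner makes more than one block. We read capacity as a limit on data, because a duplicate consumes bandwidth but is never executed. Names are not charged against capacity in the main theorem, although their number may be capped. Section~\ref{sec:ext} gives bounds for the case in which every bit is counted.

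\subsection{Literature Review}

Our work belongs first to the study of transaction selection by concurrent block producers. Randomized selection goes back to Lewenberg, Sompolinsky and Zohar~\cite{LSZ}. Equilibria are studied further in~\cite{LQC,MR,SKWE}. Garimidi, Heimbach and Roughgarden~\cite{GHR} obtain a constant welfare guarantee when producers hold different but commonly known sets of transactions, and they propose incomplete information as future work. Milionis and Babel~\cite{MB} analyze large markets in which users with independent values route to random proposers. \"Oz et al.~\cite{Oz} prove a price of anarchy of $2$ for builders who choose regions. In all these models a block is a list of transactions.

The second strand concerns allocation without interaction. Dobzinski, Nisan and Oren~\cite{DNO} show that simultaneous matching among $n$ players with short messages loses a factor of essentially $\sqrt n$. Fujii~\cite{Fujii} shows that the worst-case loss in Bayesian games with submodular welfare and correlated types is $\Theta(\sqrt n)$, for equilibria and for optimal strategies alike. The first row of Table~\ref{tab} is essentially theirs, and our lower bounds for short headers adapt the hidden-item instance of~\cite{DNO}. We pass from one miner to all equilibria by the smoothness method~\cite{Vetta,Rough}.

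The third strand is coding with side information. Sending syndromes to a receiver who knows most of a message is classical~\cite{Wyner}. Maxwell~\cite{Maxwell} proposed erasure coding for relaying an already chosen block, and Sedna~\cite{Sedna} spreads coded pieces of a transaction over several proposers. Codes whose receivers want any new message appear as growth codes~\cite{Kamra} and pliable index codes~\cite{BF,SF}, where exponential savings are known. Guessing an unknown count or price on a logarithmic scale is a standard device~\cite{VV,EFKT}. Our entropy lemma is a fee-weighted form of the area theorem for erasure codes~\cite{AKB}, and is related to the converse for priority encoding~\cite{PET}. To our knowledge, the overbooking game, its equilibrium guarantee and the matching bound for all protocols are new.

Section~\ref{sec:frame} sets up the model, and Section~\ref{sec:sol} proves the main theorem. Section~\ref{sec:disc} treats extensions and base fees. Section~\ref{sec:conc} lists open problems. One proof is deferred to the Appendix.

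\section{Framework}\label{sec:frame}

We extend the framework of~\cite{LQC} by giving each miner her own view of the mempool and of the ledger. We also make the data of an order explicit.

\subsection{The Model}

\begin{define}\mbox{}
\begin{itemize}
\item \textbf{Order} $\tx$ has a name, a fee $v(\tx)>0$ and a payload $x(\tx)$ in the field $\mathbb F$ with $2^L$ elements. For a set $A$ of orders, $v(A)$ is their total fee, and $\tp(A)$ is the largest total fee of at most $k$ of them.

\item \textbf{Blocks} are numbered $1,\dots,\gamma$ in the order fixed by consensus. Block $i$ is made by miner $i$, and these miners are distinct. The first $i$ blocks record a set $K_i$ of orders, with $K_0=\emptyset$.

\item \textbf{View} $M_i$ is the finite set of unexpired orders that miner $i$ holds. Her \emph{fresh} orders are $U_i=M_i\setminus K_{i-1}$.

\item \textbf{Candidates.} Miner $i$ knows the ledger up to some position $c_i<i$. She therefore knows the set $S_i=M_i\setminus K_{c_i}$, which contains $U_i$.
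\end{itemize}
\end{define}

An \emph{environment} is a joint distribution of $\gamma$ and the triples $\omega_i=(M_i,c_i,\eta_i)$. Here views list names and fees only, and $\eta_i$ is an arbitrary signal. The information $I_i$ of miner $i$ is a prescribed function of $\omega_1,\dots,\omega_i$ and of the earlier miners' actions. We require only that $I_i$ determine $M_i$ and $K_{c_i}$. In particular, she need not know $i$ or $\gamma$.

\begin{assum}[Network latency]\label{as:lat}
Let $\ell_j=|\{i:\ c_i<j<i\le\gamma\}|$ count the later miners whose knowledge of the ledger stops before block $j$. There is a number $\lambda\ge1$ such that, for every $j$,
\[
\E[\ell_j\mid \gamma\ge j,\ \omega_1,\dots,\omega_j]\le\lambda .
\]
\end{assum}

\begin{assum}[Capacity, payloads and fees]
The body of a block holds $k$ elements of $\mathbb F$, and $2^L\ge k(\lambda+2)$. Payloads are uniform and independent of each other and of the environment. The ratio of any two fees is at most $R\in[1,\infty]$.
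\end{assum}

The distribution of the payloads matters only for the lower bounds. Assumption~\ref{as:lat} covers the following settings.

\paragraph{Two dates.} Here $c_i=0$ and $I_i=(M_i,\eta_i)$, and $\gamma\sim\mathrm{Poisson}(\lambda)$ is independent of the infinite sequence $(M_i,\eta_i)$. Regard $\gamma$ as the number of points of a rate-$\lambda$ Poisson process on $[0,1]$. At most $\lambda$ further points are expected after the $j$-th, so the assumption holds. The setting of~\cite{LQC} is the case in which all views are equal.

\paragraph{Continuous time.} Blocks are mined at Poisson rate $\mu$ over a finite horizon and are ordered by time. Latencies are arbitrary but at most $\lambda/\mu$. Orders and signals may evolve in any exogenous way that does not anticipate future mining times.

\paragraph{Rounds.} Each round has at most $\lambda+1$ proposers, who know all earlier rounds.

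\subsection{Strategy Space}

Fix a cap $b\in\{1,2,\dots,\infty\}$. Miner $i$ chooses a set $T_i=\{\tx_1,\dots,\tx_d\}\subseteq M_i$ with $d\le\min\{bk,2^L\}$. Her \emph{header} lists the names and fees of these orders. Her \emph{body} consists of the checksums
\[
\sum_{j=1}^d\alpha_j^{\,t}\,x(\tx_j),\qquad t=0,\dots,k-1,
\]
where $\alpha_1,\alpha_2,\dots$ are fixed distinct elements of $\mathbb F$.

The ledger subtracts the terms that belong to $K_{i-1}$. If $|T_i\cap U_i|\le k$, the remaining Vandermonde system has full column rank. The ledger solves it and sets $K_i=K_{i-1}\cup T_i$. Otherwise the block is void and $K_i=K_{i-1}$. Thus no block executes more than $k$ orders, and $b=1$ gives the same outcomes as conventional blocks.

A \emph{strategy} $\sigma$ maps information to a distribution over such sets. Miners randomize independently. A signal may include the miner's identity, so asymmetric play is covered.

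Our main lower bound applies to a much wider class.

\begin{define}[Protocol]
In a two-date environment, a \emph{protocol} lets miner $i$ publish a header and a body. The header has any length and is any function of $I_i$, $i$, $\gamma$ and shared random coins. The body has $kL$ bits and may also depend in any way on the payloads of $M_i$. The ledger is any function of all blocks and coins that outputs a set of names with payloads. It must be \emph{error-free}: almost surely, each output is an order from some view, with its correct payload.
\end{define}

\subsection{Utility}

The fee of an order goes to the block that records it. Miner $i$ therefore earns $g_i=g(T_i,U_i)$, where
\[
g(T,U)=v(T\cap U)\cdot\mathbf 1\big[|T\cap U|\le k\big].
\]
The \emph{welfare} $W$ is the total fee of the recorded orders. In the overbooking game, $W=\sum_i g_i$.

The benchmark is a coordinator who knows the whole environment in advance:
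\[
\OPT=\max\Big\{\sum_{i=1}^\gamma v(O_i):\ O_i\subseteq M_i,\ |O_i|\le k,\ O_1,\dots,O_\gamma\text{ disjoint}\Big\}.
\]
We assume $0<\E\,\OPT<\infty$. The \emph{loss} of a strategy or protocol is the ratio $\E\,\OPT/\E W$.

\section{Model solution}\label{sec:sol}

\begin{define}[Equilibrium strategy]
Let $I_i$ and $U_i$ be generated by play of $\sigma$, and let $T_i'$ be drawn from $\sigma'(I_i)$. Put
\[
u(\sigma',\sigma)=\E\sum_{i=1}^\gamma g(T_i',U_i).
\]
Then $\sigma$ is an \emph{equilibrium} if $u(\sigma',\sigma)\le u(\sigma,\sigma)$ for every $\sigma'$. Note that $u(\sigma,\sigma)=\E W$.
\end{define}

Each summand is the payoff from a unilateral deviation, so this is the Bayesian Nash condition summed over miners. Equilibria exist by Kakutani's theorem when information takes finitely many values and $\E\gamma<\infty$. They also exist in our lower-bound environments. There the only continuous information consists of random names, which are useless against miners who ignore them.

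For $x\ge1$, let $\rho_x=\min\{\ln R,\ln x\}$ and
\begin{equation}\label{eq:phi}
\Phi(x,R)=\ln x+\int_0^{\rho_x}(\ln x-y)\,dy=(1+\rho_x)\ln x-\tfrac12\rho_x^2 .
\end{equation}
Thus $\Phi(\lambda,1)=\ln\lambda$ and $\Phi(\lambda,\infty)=\frac12\ln^2\lambda+\ln\lambda$. We will use that $\Phi(x,R)\ge\frac12(1+\rho_x)\ln x$, and that the derivative of $\Phi$ with respect to $\ln x$ is $1+\rho_x$.

\begin{theorem}[Main theorem]\label{thm:main}
In the model of Section~\ref{sec:frame}, the following hold with absolute implied constants.
\begin{enumerate}
\item[(i)] In every environment, every equilibrium of the overbooking game with cap $b$ has loss at most
\[
\Phi(\lambda,R)+O\big(1+\rho_\lambda+\sqrt{\lambda/b}\big).
\]
The same bound holds for an explicit strategy that uses only $S_i$, $k$, $b$ and $\lambda$, and that chooses its header in $O(|S_i|\log|S_i|)$ arithmetic operations.

\item[(ii)] For all sufficiently large $\lambda$ and all $k$ and $R$, there is a two-date environment in which every protocol has loss at least
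\[
\Big(1-O\Big(\frac{\ln\ln\lambda}{\ln\lambda}\Big)\Big)\,\Phi(\lambda,R).
\]

\item[(iii)] For all $\lambda$, $k$ and finite $b$, there is a two-date environment with equal fees in which every strategy with cap $b$ has loss at least $\frac13\sqrt{\lambda/b}$.
\end{enumerate}
\end{theorem}

Every overbooking strategy in a two-date environment is a protocol. Hence, as $\lambda\to\infty$, the worst-case loss with cap $b$ is $\Theta(\Phi(\lambda,R)+\sqrt{\lambda/b})$. It is $(1+o(1))\Phi(\lambda,R)$ as soon as $b\,\Phi(\lambda,R)^2/\lambda\to\infty$.

The proof has three steps. Section~\ref{sec:one} constructs a random header that does well against every possible set of fresh orders. Section~\ref{sec:eq} uses this header as a deviation from equilibrium. Section~\ref{sec:low} proves the lower bounds.

\subsection{Packaging without Knowing the Fresh Orders}\label{sec:one}

We first ignore fees. For an integer $d\ge1$, write $\bar d=\min\{\max\{d,k\},bk\}$.

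\begin{lemma}[Unknown number of fresh orders]\label{lem:count}
Let $A$ be a set of $j>k$ orders, and let $Q_d$ be a uniformly random $d$-subset of $A$. For every set $U$,
\[
\sum_{d=1}^j\frac1{\bar d}\;\E\Big[|Q_{\bar d}\cap U|\cdot\mathbf 1\big[|Q_{\bar d}\cap U|\le k\big]\Big]\ \ge\ \min\{|A\cap U|,k\}.
\]
\end{lemma}

\begin{proof}
We may assume $A\cap U\ne\emptyset$. Arrange $A$ in a uniformly random sequence, and let $Q_d$ consist of its first $d$ elements. Let $q_d$ be the probability that the $d$-th element lies in $U$ and $|Q_d\cap U|\le k$. This event occurs exactly at the positions of the first $\min\{|A\cap U|,k\}$ members of $U$. Hence $\sum_d q_d=\min\{|A\cap U|,k\}$.

Given the set $Q_d$, its last element is uniform in it. So the $d$-th summand in the lemma equals $q_{\bar d}$.

Now fix $\tx\in A\cap U$. By symmetry, $q_d$ equals $|A\cap U|/j$ times the probability that a random $(d-1)$-subset of $A\setminus\{\tx\}$ has fewer than $k$ members of $U$. This is nonincreasing in $d$ and constant for $d\le k$. Therefore $q_{\bar d}\ge q_d$ for all $d$.
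\end{proof}

The total weight used in the lemma is
\begin{equation}\label{eq:z}
z_j:=\sum_{d=1}^j\frac1{\bar d}\ \le\ \psi(j/k),\qquad\text{where }\psi(t)=1+\ln t+t/b .
\end{equation}
Algorithm~\ref{alg} applies the lemma above a random fee threshold. It first discards orders that are negligible next to the better ones. This makes the guarantee independent of the size of the view and keeps it finite when $R=\infty$.

\begin{algorithm}[h]
\SetAlgoNoLine
\KwIn{candidate set $S$, capacity $k$, cap $b$, integer $m\ge1$.}
\KwResult{the set $T$ to be named (empty if $S$ is empty).}
Sort $S$ by fee, $v_1\ge\dots\ge v_N$, and let $A_j$ be the first $j$ orders\;
$r\gets$ the least index such that $r=N$ or $v(A_r)\ge mk\,v_{r+1}$\;
\lIf{$r\le k$}{\KwRet{$A_r$}}
$a_j\gets\ln(v_j/v_{j+1})$ for $k<j<r$, and $a_r\gets1$\;
$Z\gets1+\sum_{j=k+1}^r a_jz_j$\;
With probability $1/Z$, \KwRet{$A_k$}\;
Otherwise draw $j\in\{k+1,\dots,r\}$ with probability proportional to $a_jz_j$\;
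Draw $d\in\{1,\dots,j\}$ with probability $1/(\bar d\,z_j)$\;
\KwRet{a uniformly random $\bar d$-subset of $A_j$}\;
\caption{Randomized overbooking}
\label{alg}
\end{algorithm}

The numbers $z_j$ are prefix sums, so sorting dominates the running time.

\begin{lemma}[Guarantee for one miner]\label{lem:one}
Let $Z_m=\Phi(m,R)+2+\rho_m+2m/b$. The output $T$ of Algorithm~\ref{alg} has at most $k\min\{b,m\}$ elements. For every $U\subseteq S$,
\[
\tp(U)\ \le\ \Big(1+\frac1m\Big)Z_m\,\E\,g(T,U)+\frac{v(S\setminus U)}m .
\]
\end{lemma}

\begin{proof}
The case $S=\emptyset$ is trivial. By the minimality of $r$,
\begin{equation}\label{eq:min}
v(A_{r-1})<mk\,v_r .
\end{equation}
In particular $r\le mk$, which together with $\bar d\le bk$ gives the bound on $|T|$.

\emph{Discarded orders.} If $r=N$ or $|U\cap A_r|\ge k$, then $\tp(U)=\tp(U\cap A_r)$. Otherwise $\tp(U\cap A_r)=v(U\cap A_r)$, and the choice of $r$ gives
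\[
\tp(U)-\tp(U\cap A_r)\le kv_{r+1}\le\frac{v(A_r)}m\le\frac{\tp(U\cap A_r)+v(S\setminus U)}m .
\]
It thus suffices to prove $\tp(U\cap A_r)\le Z_m\,\E\,g(T,U)$. This is immediate if $r\le k$, so let $r>k$.

\emph{Expected gain.} Put $u_j=|U\cap A_j|$. Let $\delta_j=v_j-v_{j+1}$ for $j<r$, and let $\delta_r=v_r$. Then
\[
\tp(U\cap A_r)=\sum_{j=1}^r\delta_j\min\{u_j,k\}.
\]
The terms with $j\le k$ sum to at most $v(U\cap A_k)=g(A_k,U)$. For $j>k$ we have $\delta_j\le a_jv_j$, because $1-1/t\le\ln t$. The algorithm draws the pair $(j,d)$ with probability $a_j/(\bar d Z)$, and every order in $A_j$ pays at least $v_j$. Lemma~\ref{lem:count} therefore gives
\[
Z\,\E\,g(T,U)\ \ge\ g(A_k,U)+\sum_{j=k+1}^r a_jv_j\min\{u_j,k\}\ \ge\ \tp(U\cap A_r).
\]

\emph{Total weight.} It remains to show $Z\le Z_m$. Let $y_j=\ln(v_j/v_r)$. For $k<j<r$, inequality~\eqref{eq:min} gives $jv_j<mk\,v_r$, that is, $j/k<me^{-y_j}$. Hence $y_j\le\rho_m$. Since $a_j=y_j-y_{j+1}$ and $\psi$ is increasing, \eqref{eq:z} yields
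\[
a_jz_j\le\int_{y_{j+1}}^{y_j}\psi(me^{-y})\,dy .
\]
Also $a_rz_r\le\psi(m)$. The integrand is positive on $[0,\rho_m]$, so
\[
Z\le1+\psi(m)+\int_0^{\rho_m}\psi(me^{-y})\,dy\le\Phi(m,R)+2+\rho_m+\frac{2m}b. \qedhere
\]
\end{proof}

\begin{example}
Let $k=1$, $b=\infty$ and $m=100$, and let $S$ hold $100$ orders with equal fees. Then $Z=1+\sum_{d\le100}1/d<6.2$. Whatever the nonempty set of fresh orders is, the block records one with probability above $0.16$. A conventional block can guarantee only $0.01$.
\end{example}

\subsection{Bounding the Loss in Every Equilibrium}\label{sec:eq}

The error term in Lemma~\ref{lem:one} consists of fees that concurrent blocks have just collected. It can therefore be charged to the welfare.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $m=\lceil\sqrt{\lambda\min\{b,\lambda\}}\,\rceil$, and let $\sigma^\circ$ run Algorithm~\ref{alg} on $S_i$. This strategy is feasible because $mk\le2^L$. Let the miners play $\sigma$, which is either an equilibrium or $\sigma^\circ$ itself. In both cases $u(\sigma^\circ,\sigma)\le\E W$.

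Apply Lemma~\ref{lem:one} to each pair $(S_i,U_i)$, sum over $i$ and take expectations:
\begin{equation}\label{eq:sum}
\E\sum_i\tp(U_i)\le\Big(1+\frac1m\Big)Z_m\,\E W+\frac1m\,\E\sum_iv(S_i\setminus U_i).
\end{equation}
Let $(O_i)$ attain $\OPT$. These sets are disjoint and $O_i\setminus K_\gamma\subseteq U_i$, so
\begin{equation}\label{eq:greedy}
\sum_i\tp(U_i)\ge\sum_iv(O_i\setminus K_\gamma)\ge\OPT-W .
\end{equation}
Next, $S_i\setminus U_i\subseteq K_{i-1}\setminus K_{c_i}$, so
\[
\sum_iv(S_i\setminus U_i)\le\sum_i\ \sum_{c_i<j<i}g_j=\sum_j\ell_jg_j .
\]
On the event $\gamma\ge j$, the gain $g_j$ depends only on $\omega_1,\dots,\omega_j$ and on coins that are independent of the environment. Assumption~\ref{as:lat} thus gives $\E\sum_j\ell_jg_j\le\lambda\,\E W$. Substituting into~\eqref{eq:sum}, we obtain
\[
\frac{\E\,\OPT}{\E W}\le\Big(1+\frac1m\Big)Z_m+1+\frac\lambda m .
\]
Both $\lambda/m$ and $m/b$ are at most $1+\sqrt{\lambda/b}$, and $Z_m/m=O(1)$. Since $m\le2\lambda$, we also have $\Phi(m,R)+\rho_m\le\Phi(\lambda,R)+O(1+\rho_\lambda)$. The bound follows.
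\end{proof}

\subsection{Lower Bounds}\label{sec:low}

Imagine that a miner's orders become known to the ledger one by one, each at a rate equal to its fee. At any moment, her block reveals some of the orders that are not yet known. The next lemma bounds the time integral of their total fee, for every code.

\begin{lemma}[Budget of a block]\label{lem:area}
Let $X_1,\dots,X_N$ be independent and uniform in $\mathbb F$, and let $Y$ be a $B$-bit function of them. For $P\subseteq\{1,\dots,N\}$ and $j\notin P$, let $\pi_j(P)$ be the probability that the values of $Y$ and $X_P=(X_l)_{l\in P}$ determine $X_j$. Let $v_1,\dots,v_N>0$, and let $P_\beta$ contain each $j$ independently with probability $1-e^{-\beta v_j}$. Then
\[
\int_0^\infty\E\sum_{j\notin P_\beta}v_j\,\pi_j(P_\beta)\,d\beta\ \le\ \frac BL .
\]
\end{lemma}

\begin{proof}
Let $F(P)=H(Y\mid X_P)$, with entropy measured in bits. For $j\notin P$,
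\[
F(P)-F(P\cup\{j\})=I(Y;X_j\mid X_P)=L-H(X_j\mid Y,X_P)\ge L\,\pi_j(P).
\]
Realize $(P_\beta)$ as the Markov chain that starts empty and adds each absent $j$ at rate $v_j$. Then
\[
-\frac{d}{d\beta}\E F(P_\beta)=\E\sum_{j\notin P_\beta}v_j\big(F(P_\beta)-F(P_\beta\cup\{j\})\big)\ge L\,\E\sum_{j\notin P_\beta}v_j\,\pi_j(P_\beta).
\]
Integrate, using $F\ge0$ and $F(\emptyset)\le B$.
\end{proof}

We now hide $\beta$ from the miners. As $\beta$ grows, the orders that only one miner holds become rarer and cheaper. A coordinator profits at every value of $\beta$, whereas a block must spread its budget over all of them.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put
\[
\varepsilon=1/\ln\lambda,\qquad n=\lfloor\varepsilon^3\lambda\rfloor,\qquad n'=\varepsilon^2n/2 .
\]
Take $\lambda$ so large that $\varepsilon\le1/4$ and $n'\ge1$.

\emph{The environment.} There are types $j=1,\dots,kn$ with fees
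\[
v_j=\min\{R,\ n,\ kn/j\}\in[1,R].
\]
Each type has one \emph{public} order. A hidden number $\beta$ is uniform on $[0,\ln\lambda]$, so its density is $\varepsilon$. Every miner holds one order of each type, and her signal tells her the types. Given $\beta$, independently over miners and types, her order of type $j$ is with probability $e^{-\beta v_j}$ a \emph{private} order that nobody else holds. Otherwise it is the public order. All orders receive independent uniform names in $[0,1]$.

The names that a miner sees have the same distribution whichever of her orders are private. Her information is therefore independent of $(\beta,P)$, where $P$ is the set of her public types. Given $\beta$, the set $P$ is distributed as $P_\beta$.

\emph{What a protocol records.} The public orders are worth
\[
\sum_jv_j\le kn(1+\ln n)\le2\varepsilon^2\lambda k .
\]
Fix a miner $i$, and condition on $\gamma$, on the shared coins and on her information. This leaves the law of $(\beta,P)$ unchanged. It makes her body $Y$ a fixed $kL$-bit function of her payloads $X_1,\dots,X_{kn}$.

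Suppose that the ledger records her private order of type $j$. Change her private payloads in any way that preserves $Y$. Headers do not depend on payloads, and no other miner holds these orders, so every block stays the same. The output stays the same too. Since the ledger is error-free, $X_j$ has not changed. Thus $Y$ and $X_P$ determine $X_j$.

By Lemma~\ref{lem:area}, her recorded private orders have expected value at most $\varepsilon k$. Summing over miners,
\begin{equation}\label{eq:W}
\E W\le(1+2\varepsilon)\,\varepsilon\lambda k .
\end{equation}

\emph{What the coordinator records.} Let $D(\theta)$ be the number of a miner's private orders with fee at least $\theta$. Her best $k$ private orders are worth $\int_0^\infty\min\{D(\theta),k\}\,d\theta$. The coordinator can take these from every miner.

Let $0<\theta\le\min\{R,n'\}$ and $t=\max\{\theta,1\}$. The types $j$ with $kn/((1+\varepsilon)t)\le j\le kn/t$ have fees in $[t,(1+\varepsilon)t]$. Since $\varepsilon kn/t\ge2/\varepsilon\ge8$, their number is at least
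\[
\frac{\varepsilon kn}{(1+\varepsilon)t}-1\ge\frac{\varepsilon kn}{2t}.
\]
Suppose that
\[
\beta\le\frac{\ln(n'/t)}{(1+\varepsilon)t},
\]
and note that this bound is at most $\ln\lambda$. Each of these types is then private with probability at least $t/n'$. So, given $\beta$, the variable $D(\theta)$ is a sum of independent indicators with mean at least $\varepsilon kn/(2n')=k/\varepsilon$. Chebyshev's inequality gives
\[
\Pr[D(\theta)<k\mid\beta]\le\varepsilon/(1-\varepsilon)^2\le2\varepsilon .
\]
Integrating over $\beta$ and $\theta$, and using~\eqref{eq:phi},
\[
\E\,\OPT\ge\varepsilon\lambda k\,\frac{1-2\varepsilon}{1+\varepsilon}\int_0^{\min\{R,n'\}}\frac{\ln(n'/t)}t\,d\theta
=\varepsilon\lambda k\,\frac{1-2\varepsilon}{1+\varepsilon}\,\Phi(n',R).
\]
Together with~\eqref{eq:W}, this shows that the loss is at least $(1-5\varepsilon)\Phi(n',R)$. Finally,
\[
\Phi(\lambda,R)-\Phi(n',R)\le(1+\rho_\lambda)\ln\frac\lambda{n'}=O\Big(\frac{\ln\ln\lambda}{\ln\lambda}\Big)\Phi(\lambda,R). \qedhere
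\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $n=\lceil\sqrt{\lambda b}\,\rceil$. Take $kn$ types with fee $1$, divided into $k$ groups of $n$, and one public order of each type. For every miner, one uniformly random type in each group is private. Names are random as before. The coordinator records the private orders, so $\E\,\OPT\ge\lambda k$.

A miner's header is independent of which of her types are private. It therefore names at most $bk/n$ private orders in expectation. Hence $\E W\le kn+\lambda bk/n\le3k\sqrt{\lambda b}$.
\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Applications and Extensions}\label{sec:ext}

\paragraph{Unequal sizes.} Let order $\tx$ occupy $s(\tx)\in\{1,\dots,k\}$ field elements and pay $s(\tx)v(\tx)$. Now $v$ is a gas price, and $R$ bounds the ratio of gas prices. A body holds $k$ checksums of the concatenated payloads, whose total length may be up to $2^L$. A block is decoded when its fresh orders have total size at most $k$. The coordinator obeys the same size limit.

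\begin{theorem}\label{thm:size}
With unequal sizes and $b=\infty$, every equilibrium has loss at most $3\Phi(\lambda,2R)+O(1+\rho_\lambda)$. If all sizes are at most an integer $\bar s\le k$ with $\kappa:=k/(k-\bar s+1)\le2$, the loss is at most $\kappa\,\Phi(\lambda,R)+O(1+\rho_\lambda)$.
\end{theorem}

The proof is in the Appendix. In particular, the leading constant is unchanged when orders are small relative to a block.

\paragraph{Counting every bit.} Long headers cost bandwidth, and names that are hashes carry information about payloads. The next result accounts for both effects.

\begin{prop}\label{prop:bits}
Consider two-date environments with exactly $\gamma=\lambda$ miners, in which distinct names are drawn at random from a large enough finite set. Let each entire block be any $B$-bit function of the miner's information, position, payloads and shared coins, where $B\ge kL$. Then every error-free ledger has worst-case loss at least
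\[
\max\Big\{(1-o(1))\frac{kL}B\,\Phi(\lambda,R),\ \frac15\sqrt{\frac{\lambda k}B}\Big\}\qquad(\lambda\to\infty).
\]
\end{prop}

\begin{proof}
For the first bound, repeat the proof of Theorem~\ref{thm:main}(ii) with $Y$ equal to the entire block. A miner's names are still independent of $(\beta,P)$, and $B/L$ replaces $k$ in~\eqref{eq:W}.

For the second, take the environment of Theorem~\ref{thm:main}(iii) with $n=\lceil\sqrt{\lambda B/k}\,\rceil$, and replace every order by a pair of orders. Independent fair bits $\xi_1,\dots,\xi_{kn}$, drawn separately for each miner, select the member of each of her pairs that enters her view.

Let $J$ be the set of types $j$ for which her block, her pairs and the shared coins determine $\xi_j$. The bits are independent and the block has entropy at most $B$, so $\E|J|\le B$. Moreover, $J$ is independent of which of her types are private. The unselected member of a private pair lies in no view. An error-free ledger can therefore record her private order of type $j$ only if $j\in J$. Hence $\E W\le2kn+\lambda B/n\le5\sqrt{\lambda Bk}$, while $\OPT\ge\lambda k$.
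\end{proof}

Suppose that a name and a fee take $h\le L$ bits, and let $B=2kL$. Overbooking with $b=\lfloor L/h\rfloor$ fits this budget and loses $O(\Phi+\sqrt{\lambda h/L})$ for large $\lambda$. Every scheme loses $\Omega(\Phi+\sqrt{\lambda/L})$. Overbooking is thus optimal up to a constant when $L\ge\lambda h/\Phi^2$, and up to a factor $O(\sqrt h)$ otherwise. It suits large payloads best. With $128$\,KiB payloads and $64$-byte header entries, $b=200$ adds less than $10\%$ to a block.

\paragraph{Exclusive payments.} The utility in~\cite{LQC} pays for an order only if no concurrent block contains it. This rule also extends to overbooking. In a two-date environment, let the ledger repeatedly decode any block that names at most $k$ unrecorded orders. A decodable block stays decodable. So the final set $K$ does not depend on the sequence of decoding, and it contains the set $K_{-i}$ obtained without block $i$. Pay miner $i$ the amount $g(T_i,M_i\setminus K_{-i})$. For $b=1$ this is the utility of~\cite{LQC}.

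\begin{prop}
Under this rule, the bound of Theorem~\ref{thm:main}(i) holds in every two-date environment in which the sequence $(M_i,\eta_i)$ is exchangeable.
\end{prop}

\begin{proof}
A miner is paid only if her block is decoded. Suppose that miners $i$ and $j$ were both paid for $\tx$, and that block $i$ is decoded before block $j$. Then $\tx\in T_i\subseteq K_{-j}$, a contradiction. Total payments are therefore at most $W=v(K)$. So \eqref{eq:sum} and~\eqref{eq:greedy} hold with $U_i=M_i\setminus K_{-i}$.

Let $\bar W_n=\E[W\mid\gamma=n]$. Exchangeability and the Poisson law give
\[
\E\sum_iv(S_i\setminus U_i)\le\E\sum_iv(K_{-i})=\E[\gamma\bar W_{\gamma-1}]=\lambda\,\E W .
\]
The rest of the proof is unchanged.
\end{proof}

\subsection{Base Fee}

Fee dispersion accounts for one of the two logarithms. Suppose that a fixed, burned base fee screens the orders, and that every recorded order pays its miner the same tip. Then $R=1$ and $W$ measures throughput. With $b=\infty$, every equilibrium comes within a factor $\ln\lambda+O(1)$ of the coordinator's throughput.

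The equilibrium of~\cite{LQC} generates an endogenous base fee. Under overbooking, a number of this kind is all that a miner lacks. Assume that fees are distinct, that $b=\infty$, and that views have at most $2^L$ orders. Let $w_i$ be the $(k+1)$-st highest fee in $U_i$, or $0$ if there is none. By naming all her candidates with fee above $w_i$, miner $i$ earns exactly $\tp(U_i)$, as she would if she saw every earlier block.

If each $I_i$ determined $w_i$, then by~\eqref{eq:greedy} every equilibrium would have loss at most $2$, whatever the latency. Up to this factor of $2$, the loss under overbooking is the cost of not knowing one's own base fee.

\section{Conclusion}\label{sec:conc}

With partially observed mempools, conventional blocks can lose a factor of order $\sqrt\lambda$. For equal-size orders and uncharged headers, the best possible worst-case loss is $(\frac12+o(1))\ln^2\lambda$. Every equilibrium with overbooked blocks meets this bound, under the usual rule that the block recording an order receives its fee.

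These are asymptotic worst-case results. They do not show that overbooking helps at the concurrency levels or on the traffic of present systems. Three questions remain. The first is to close the gap of $\sqrt h$ left after Proposition~\ref{prop:bits}. The second is to treat miners who control many blocks, since their deviations affect their own later payoffs. The third is to let traders choose their fees and recipients strategically.

\appendix
\section{Proof of Theorem~\ref{thm:size}}

Write $s(A)$ for the total size of a set $A$ and $f(A)$ for its total fee. In this appendix,
\[
g(T,U)=f(T\cap U)\,\mathbf 1[s(T\cap U)\le k],\qquad
\tp(U)=\int_0^\infty\min\big\{k,\ s(\{\tx\in U:v(\tx)\ge\theta\})\big\}\,d\theta .
\]
Then $\tp(U)\ge f(O)$ whenever $O\subseteq U$ and $s(O)\le k$. We prove the second claim first. Let $k'=k-\bar s+1=k/\kappa\ge k/2$.

\emph{Step 1: replacing Lemma~\ref{lem:count}.} Let $s(A)>k$. Pack $A$ into bins of capacity $k$, opening a new bin whenever the next order does not fit. Every bin but the last has size at least $k'$. The number $q$ of bins therefore satisfies $q\le\lceil s(A)/k'\rceil\le4s(A)/k$.

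Give the orders independent uniform marks in $[0,1]$, and let $Q_p$ be the set of those with mark at most $p$. Define a measure $\nu_A$ on subsets of $A$ as follows. It puts weight $1/q$ on each bin, and it adds the law of $Q_p$ with weight $dp/p$ for $p\in[1/q,1]$. Its mass is
\[
1+\ln q\le1+\ln(4s(A)/k).
\]

For $\tx\in A\cap U$, let $\varphi(p)$ be the probability that $(Q_p\cap U)\cup\{\tx\}$ has size at most $k$. The headers that recover $\tx$ have $\nu_A$-weight
\[
\frac1q+\int_{1/q}^1\varphi(p)\,dp\ \ge\ \int_0^1\varphi(p)\,dp .
\]
Sort $A\cap U$ by mark, and take the longest prefix of size at most $k$. The last integral is the probability that $\tx$ lies in this prefix. The prefix has size at least $\min\{s(A\cap U),k'\}$. Multiplying by $s(\tx)$ and summing gives
\[
\int s(T\cap U)\,\mathbf 1[s(T\cap U)\le k]\,d\nu_A(T)\ \ge\ \frac1\kappa\min\{s(A\cap U),k\}.
\]

\emph{Step 2: replacing Lemma~\ref{lem:one}.} Let $m=\lceil\lambda\rceil$, and sort $S$ by gas price. Let $r$ be the least index such that $r=N$ or $f(A_r)\ge mk\,v_{r+1}$. Define $a_j$, $\delta_j$ and $y_j$ by the earlier formulas, now for all $j\le r$. Let $j_0$ be the largest $j\le r$ with $s(A_j)\le k$.

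Put weight $1$ on $A_{j_0}$ and add the measure $\sum_{j_0<j\le r}a_j\nu_{A_j}$. Let $Z$ be the total mass, and draw $T$ from the normalized measure. In the sum
\[
\tp(U\cap A_r)=\sum_{j\le r}\delta_j\min\{s(U\cap A_j),k\},
\]
the terms with $j\le j_0$ total at most $g(A_{j_0},U)$. Step~1 and the inequality $\delta_j\le a_jv_j$ handle the others. Hence $\tp(U\cap A_r)\le\kappa Z\,\E\,g(T,U)$.

By the minimality of $r$, we have $s(A_j)/k<me^{-y_j}$ for $j<r$, and $s(A_r)\le(m+1)k\le2^L$. So the header is feasible, and $y_j\le\rho_m$ for all $j_0<j\le r$. For these $j$, the mass of $\nu_{A_j}$ is at most $1+\ln8+\ln m-y_j$. The earlier comparison with an integral gives $Z\le\Phi(m,R)+O(1+\rho_m)$.

If $r=N$ or $s(U\cap A_r)\ge k$, then $\tp(U)=\tp(U\cap A_r)$. Otherwise $\tp(U\cap A_r)=f(U\cap A_r)$, and $\tp(U)$ exceeds it by at most $kv_{r+1}\le f(A_r)/m$. In both cases,
\[
\tp(U)\le\Big(1+\frac1m\Big)\kappa Z\,\E\,g(T,U)+\frac{f(S\setminus U)}m .
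\]
The argument of Section~\ref{sec:eq}, with $f$ in place of $v$, now proves the second claim.

\emph{Step 3: arbitrary sizes.} Call an order \emph{small} if its size is at most $k/2$, and \emph{large} otherwise. Split the coordinator's value accordingly, as $\OPT=\OPT_{\mathrm{small}}+\OPT_{\mathrm{large}}$. The deviation of Step~2, applied to the small candidates only, gives
\[
\E\,\OPT_{\mathrm{small}}\le\big(2\Phi(\lambda,R)+O(1+\rho_\lambda)\big)\E W .
\]
The coordinator puts at most one large order in each block. A header of large orders is decoded exactly when at most one of them is fresh. So Lemma~\ref{lem:one} applies to the large candidates, with capacity $1$ and with the fees $f$, whose ratios are at most $2R$. This deviation gives
\[
\E\,\OPT_{\mathrm{large}}\le\big(\Phi(\lambda,2R)+O(1+\rho_\lambda)\big)\E W .
\]
Adding the two inequalities proves the first claim. \hfill$\square$

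\end{document}
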